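# Hardness of Key-Path Local Search for Steiner Trees in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uchoa and Werneck showed that one pass of each of four standard local searches for the Steiner problem in graphs takes $O(m\log n)$ time. We show that this efficiency does not extend from a pass to the whole search. Finding a tree that no key-path exchange improves is PLS-complete, even on graphs of maximum degree three, and finding one that is reachable from a given tree by improving exchanges is PSPACE-hard. We also prove an unconditional bound. For all $k,r\ge1$, we construct a graph with $\Theta(kr)$ vertices, maximum degree three and treewidth $O(k)$, and a starting tree that is at least $(2^r-1)/k$ moves away from every such local minimum. Here a move may replace $k$ key paths, and need only keep the cost at or below the starting cost. In particular, any combination of the four searches that includes key-path exchange needs $2^{\Omega(n)}$ passes in the worst case, whatever the pivoting rule. Our instances use exponentially large integer costs, written in binary.

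## 1 Introduction

An instance of the *Steiner problem in graphs* consists of a connected undirected graph $G$ with $n$ vertices and $m$ edges, positive integer edge costs, and a set $T$ of *terminals*. A *solution* is a subtree of $G$ that contains $T$ and whose leaves are all terminals. One seeks a solution of minimum cost.

Local search is a central component of practical heuristics for this problem [11, 15]. A vertex of a solution is *crucial* if it is a terminal or has degree at least three, and the crucial vertices divide the solution into *key paths*. A *key-path exchange* [16] deletes the edges and internal vertices of one key path, then joins the two remaining components by a path of $G$. We call a solution a *key-path minimum* if no exchange lowers its cost.

Uchoa and Werneck [15] showed how to find an improving exchange, or certify that there is none, in $O(m\log n)$ time. They obtained the same bound for Steiner-vertex insertion, Steiner-vertex elimination, and key-vertex elimination. One execution of such an algorithm, called a *pass*, may perform many moves. On 1020 benchmark instances, their combined search never needed more than nineteen passes. They give no worst-case bound on the number of passes, and one might hope to get a good one by choosing the moves more carefully, enlarging them, or computing a local minimum by other means.

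This paper gives lower bounds against all three approaches. Section 2 describes a family of graphs on which key-path exchange behaves like a simple game. Section 3 uses it to prove that finding a key-path minimum is complete for PLS, the class of local search problems with polynomial-time steps [7]. Unless all of these problems can be solved in polynomial time, no polynomial-time algorithm finds a key-path minimum. The same then holds for the local minima of every search that includes key-path exchange, such as methods Q and VQ of [15], with or without key-vertex insertion.

Section 4 needs no complexity assumption. It shows that these searches take $2^{\Theta(n)}$ passes in the worst case on graphs of maximum degree three, when their moves are those of [15]. The lower bound holds for every choice of moves, and on graphs of bounded treewidth, where an optimal tree can be found in polynomial time [2]. Without the treewidth restriction, the number of moves stays superpolynomial even if each move may replace $o(n/\log n)$ key paths.

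To our knowledge, neither PLS-hardness nor a superpolynomial bound for all pivoting rules was known for key-path exchange. The local searches with polynomial guarantees for Steiner trees and forests [4, 14] use modified objectives and aim at approximation. The closest lower bounds concern other problems: Max-Cut [3, 9, 10, 13], valued constraints of bounded pathwidth [8], the traveling salesman problem [5], and facility location [1].

In Max-Cut and facility location, a single move weighs many terms of the objective against each other. An exchange only reattaches one component, so our main task is to make a sequence of exchanges compute a sum. We borrow from [3, 10] the idea of light gadgets that read heavy variables and break ties elsewhere in the instance. Search paths that moves of bounded size cannot shorten much have been studied in evolutionary computation, starting with [6]. We need one whose objective is a sum of local terms.

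## 2 Hubs

**2.1 Hub Systems.** A *hub system* has players $1,\dots,N$ and disjoint rooted trees $H_0,\dots,H_N$, called *hubs*, with nonnegative integer edge *lengths*. The root of $H_p$ is $t_p$, and we picture it at the top. Player $p$ owns a nonempty set of *links*. Each joins a node of $H_p$ to a node of some $H_q$ with $q<p$, and has an integer *price*, possibly negative. A link *holds* the hub edges on the paths from its two ends to their roots.

A *profile* $\pi$ chooses one link for each player. Its value $\Psi(\pi)$ is the total price of the chosen links plus the total length of the edges they hold, each edge counted once.

Fix the links of all players other than $p$. The *charge* of a link of $p$ is its price plus the length of the edges that it holds and no other player holds. When $p$ switches links, $\Psi$ changes by the difference of the two charges. A profile is *stable* if no player can lower its charge. (This is a congestion game, and $\Psi$ is Rosenthal's potential [12].)

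**2.2 From Hubs to Graphs.** We first make two changes that do not affect $\Psi$. Each end of each link is moved to a new leaf of its own, called a *port*, which hangs from the old end by an edge of length zero. Then each node with more than two children is expanded into a downward path of zero-length edges, with one of these children attached to each vertex of the path.

The graph $G$ consists of the hubs and the links, and its terminals are the roots. It has maximum degree three and size linear in that of the system. Let $\mu$ be one more than the number of hub edges. A hub edge of length $\ell$ gets cost $\mu\ell+1$. Let $Z$ be the total cost of the hub edges plus $\mu$ times the sum of the absolute values of all prices, and let $M=2Z+1$. A link of player $p$ with price $b$ gets cost $pM+\mu b$.

Every link costs more than $Z$. The cost of any subgraph is within $Z$ of $M$ times the sum, over its links, of the index of the owner.

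The roots, the links of a profile $\pi$, and the edges they hold form a solution $S(\pi)$. With $C=MN(N+1)/2$, we have $cost(S(\pi))\le C+Z$ and

$$cost(S(\pi))=C+\mu\Psi(\pi)+e(\pi),\qquad 0\le e(\pi)<\mu, \tag{1}$$

where $e(\pi)$ counts the held edges. In particular, $\Psi(\pi')<\Psi(\pi)$ implies $cost(S(\pi'))<cost(S(\pi))$.

A *strand* of a tree is a path whose internal vertices are nonterminals of degree two. Key paths and single edges are strands.

LEMMA 2.1. *Let $S$ be a subtree of $G$ that contains $T$ and costs at most $C+Z$. Then its links form a profile $\pi$, it contains $S(\pi)$, and each of its strands has at most one link. If $S$ is a solution, then $S=S(\pi)$.*

*Proof.* Let $a_p$ be the number of links in $S$ whose owner is $p$ or larger. Only such links touch $H_p,\dots,H_N$, so connectivity gives $a_p\ge N-p+1$. The sum of the owners' indices is $\sum_p a_p$, and it is at most $(C+2Z)/M<N(N+1)/2+1$. Hence $a_p=N-p+1$ for all $p$, and each player has exactly one link in $S$.

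Deleting these $N$ links leaves $N+1$ components. Every hub contains a terminal, so there is exactly one component in each hub, and it contains the root. Thus $S\supseteq S(\pi)$, and any further edge would give $S$ a nonterminal leaf. Finally, the part of a strand between two consecutive links would be a component with no root. □

LEMMA 2.2. *Every key-path minimum of $G$ equals $S(\pi)$ for some stable profile $\pi$.*

*Proof.* Let $S$ be a key-path minimum, and let $f$ be an edge on the path in $S$ between vertices $a$ and $b$. We claim that

$$cost(f)\le dist_G(a,b). \tag{2}$$

Let $Q$ be the key path containing $f$. Deleting $Q$ leaves a component $A$ on the same side of $f$ as $a$, and a component $B$ on the same side as $b$. Walk from $A$ to $a$ (along $Q$, if $a\notin A$), then to $b$ by a shortest path of $G$, then to $B$ (along $Q$, if $b\notin B$). This walk costs at most $cost(Q)-cost(f)+dist_G(a,b)$ and contains a path that reconnects $A$ and $B$. Since no exchange improves $S$, (2) follows.

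Two vertices of one hub are at distance at most $Z$. By (2), $S$ meets each hub in a connected subtree, so contracting these subtrees turns $S$ into a tree on the hubs.

For each $p\ge1$ there is a $q<p$ with $dist_G(t_p,t_q)\le pM+Z<(p+1)M-Z$. By (2), the path in $S$ from $t_p$ to $t_q$ uses only links of players $1,\dots,p$. By induction, the links of these players in $S$ connect $H_0,\dots,H_p$. They touch no other hub, so there are exactly $p$ of them. Each player therefore has one link in $S$, and $S=S(\pi)$ for a profile $\pi$.

It remains to show that $\pi$ is stable. The link of a player $p$ and the edges held by $p$ alone form a path. This path runs up from each of the two ports until it reaches a root or a vertex where it meets the edges held by another player. Such a vertex is crucial, so the path is a key path. Replacing the link of $p$ by another one is thus a key-path exchange. By (1), the exchange would be improving if it lowered $\Psi$. □

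## 3 Key-Path Exchange

We reduce from local search over Boolean assignments. For a constant $d$, a function $\Phi(x)=\sum_{j=1}^{J}\varphi_j(x)$ is *$d$-local* if each term $\varphi_j$ is a table of nonnegative integers indexed by the assignments to a *scope* of between $1$ and $d$ variables, and each variable belongs to between $1$ and $d$ scopes. We write $x^v$ for $x$ with variable $v$ flipped. An assignment $x$ is a *flip minimum* if $\Phi(x^v)\ge\Phi(x)$ for all $v$.

We use two results on Max-Cut with single-vertex flips. Finding a local optimum is PLS-complete on graphs of maximum degree five [3]. Finding a local optimum that is reachable from a given cut by improving flips is PSPACE-hard on graphs of maximum degree four [10]. Once isolated vertices are discarded, the weight of the uncut edges is a 5-local function in both cases.

Our hub system has a player for each variable, and *clause* players that carry the terms of $\Phi$. A satisfied clause normally attaches to the hub of a variable that satisfies it, while a violated clause pays its weight. Before a variable flips, the clauses it is about to satisfy build a path, each spending its weight on one edge. The clauses it is about to violate occupy a second path. The variable can then compare the two sums in a single move. Light *sensor* players make each preparatory step slightly profitable at the right time.

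**3.1 Clauses and Views.** Fix a $d$-local function $\Phi$ and an order of its variables. Let $\Gamma(v)$ be the set of variables that share a scope with $v$, including $v$, and let $\Gamma^2(v)=\bigcup_{u\in\Gamma(v)}\Gamma(u)$. A *literal* $(v,a)$ is true if $x_v=a$.

For each term $j$ and each assignment $\alpha$ to its scope, we create a *clause* $c=(j,\alpha)$. Its literals are $(u,1-\alpha_u)$ for all $u$ in the scope. It is *violated* if none of them is true, that is, if $x$ agrees with $\alpha$. Its weight is

$$w(c)=U\,(K+\varphi_j(\alpha)),\qquad\text{where } K=1+\sum_j\max\varphi_j$$

and $U$ is a positive integer chosen below. Each term has exactly one violated clause, so the violated clauses have total weight $U(JK+\Phi(x))$.

A *view* of $v$ is an assignment $\sigma$ to $\Gamma(v)$. It determines $\Delta(v,\sigma)=\Phi(x^v)-\Phi(x)$ for all $x$ that agree with it. If $\Delta(v,\sigma)\ne0$, let $A(v,\sigma)$ be the set of clauses that contain $(v,\sigma_v)$ and have no other true literal under $\sigma$. Equivalently, these are the clauses involving $v$ that $\sigma^v$ violates. If $\Delta(v,\sigma)=0$, let $A(v,\sigma)=\emptyset$. In both cases,

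$$w(A(v,\sigma))-w(A(v,\sigma^v))=U\,\Delta(v,\sigma). \tag{3}$$

A variable $v$ is *selected* under $x$ if flipping it lowers $\Phi$ and no earlier variable of $\Gamma(v)$ has this property. This depends only on the values in $\Gamma^2(v)$. Two selected variables never share a scope, and some variable is selected unless $x$ is a flip minimum.

**3.2 The Construction.** The players are the variables, then the clauses, then the sensors. Certain edges incident to roots are *gates*. Each gate comes with a condition on $x$, and we call it *open* when the condition holds and *closed* otherwise.

*Ladders.* Hub $H_0$ consists of paths that hang from $t_0$, one for each variable $v$ and view $\sigma$ of $v$. We call this path *ladder* $(v,\sigma)$. It begins with a gate of length 1 and continues with one edge of length $w(c)$ for each $c\in A(v,\sigma)$, in any order. The ladder is *wanted* under $x$ if $v$ is selected and $\sigma$ agrees with $x$ on $\Gamma(v)\setminus\{v\}$. Its gate is open exactly when it is wanted.

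*Clause hubs.* The hub of a clause $c$ is a star of gates, rooted at its center. For each literal $(v,a)$ of $c$ there is a gate of length 1, open exactly when $v$ is not selected. For each ladder $(v,\sigma)$ with $c\in A(v,\sigma)$ there is a gate of length 3, open exactly when that ladder is wanted.

*Sensors.* The condition of each gate $g$ depends only on $\Gamma^2(v)$, where $v$ is the variable named in its definition. For each assignment $\tau$ to $\Gamma^2(v)$ that makes $g$ open, there is a sensor $(g,\tau)$ whose hub is a single node. Its literals are $(u,1-\tau_u)$ for $u\in\Gamma^2(v)$.

*Rails.* The hub of a variable $v$ consists of two paths that hang from its root, *rails* $(v,0)$ and $(v,1)$. From the top, rail $(v,a)$ has one edge of length 5 for each sensor with literal $(v,a)$, followed by one edge of length $2w(c)$ for each clause $c$ with that literal. A rail is *true* or *false* according to its literal.

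Apart from gates, each edge of a rail or ladder thus belongs to one clause or sensor. Its lower end is that player's *seat* on the rail or ladder. The links are listed in Table 1. A player *sits* on a rail or ladder if its chosen link ends at its seat there.

Table 1: The links of the hub system.

| Player | Link | End in own hub | Other end | Price |
|---|---|---|---|---|
| variable $v$ | one per view $\sigma$ | bottom of rail $(v,\sigma_v)$ | bottom of ladder $(v,\sigma)$ | $-(\text{length of that rail})-w(A(v,\sigma))$ |
| clause $c$ | default | root | $t_0$ | $w(c)+1$ |
| clause $c$ | one per literal | bottom of the gate for that literal | seat on that rail | $1$ |
| clause $c$ | one per ladder $(v,\sigma)$ with $c\in A(v,\sigma)$ | bottom of the gate for that ladder | seat on that ladder | $0$ |
| sensor $(g,\tau)$ | firing | root | bottom of $g$ | $1$ |
| sensor $(g,\tau)$ | one per literal | root | seat on that rail | $0$ |

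Let $U$ be one more than the sum of the number of clauses, the number of sensors, and the lengths of all gates and sensor edges. None of these quantities depends on $U$.

For fixed $d$, the system has $O(1)$ nodes and links per variable and can be built in polynomial time. Let $G_\Phi$ be the graph obtained from it in Section 2.2. A profile $\pi$ defines an assignment $x(\pi)$: a variable $v$ that uses link $\sigma$ gets the value $\sigma_v$. The other entries of $\sigma$ need not agree with $x(\pi)$.

**3.3 Stable Profiles.** We now show that the system cannot get stuck while an improving flip exists.

LEMMA 3.1. *If $\pi$ is stable, then $x=x(\pi)$ is a flip minimum. Moreover, every violated clause uses its default link, every other clause sits on a true rail, and no sensor sits on a false rail.*

*Proof.* We begin with three facts.

1. *No player sits on a false rail.* Otherwise, the lowest player on that rail is the only holder of its own edge. If it is a clause $c$, its charge is at least $2w(c)+1$, while its default link has charge $w(c)+1$. If it is a sensor, its charge is at least 5, while firing has charge at most 4.

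2. *A gate is held by a sensor if and only if it is open.* True rails are held by their variables. A sensor with a true literal therefore has a link of charge 0 and does not fire. A sensor with no true literal fires, by Fact 1. So $(g,\tau)$ fires exactly when $x$ agrees with $\tau$, which proves the claim. It follows that the link from a clause to a true rail $(u,x_u)$ has charge 2 if $u$ is selected and 1 otherwise.

3. *No clause sits on an unwanted ladder.* Otherwise, let $c$ be the lowest clause on such a ladder $(v,\sigma)$. The corresponding gate in the hub of $c$ is closed, so its charge is at least 3. If $v$ uses link $\sigma$, then the literal $(v,\sigma_v)$ of $c$ is true, and $c$ has a link of charge at most 2. If not, $c$ is the only holder of its own edge, and its charge is at least $w(c)+3$, more than that of its default link.

Suppose that some variable $v$ is selected, and let $\sigma$ be the restriction of $x$ to $\Gamma(v)$. The wanted ladders of $v$ are $(v,\sigma)$ and $(v,\sigma^v)$. No other variable of $\Gamma(v)$ is selected, so by Fact 3 a clause involving $v$ can sit on no other ladder. The sets $A(v,\sigma)$ and $A(v,\sigma^v)$ are disjoint. Let $h$ be the length of the part of rail $(v,x_v)$ held by players other than $v$.

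4. *Variable $v$ uses link $\sigma$.* Any other link of $v$ with value $x_v$ leads to an unwanted ladder. By Facts 2 and 3, no other player holds any edge of that ladder, so the link has charge $1-h$. The gate of ladder $(v,\sigma)$ is held by a sensor, so link $\sigma$ has charge at most $-h$.

5. *Every clause in $A(v,\sigma)$ sits on ladder $(v,\sigma)$.* Its link to that ladder has charge 0, because its gate is open and $v$ holds the ladder. It cannot sit on another ladder, and its remaining links have positive prices.

6. *No clause sits on rail $(v,x_v)$.* By Fact 5, such a clause is not in $A(v,\sigma)$. Since $\Delta(v,\sigma)\neq0$, it has a second true literal. The variable of that literal is not selected, so the clause could lower its charge from 2 to 1. Consequently, other players hold only sensor edges of this rail, and $h<U$.

7. *Every clause in $A(v,\sigma^v)$ sits on ladder $(v,\sigma^v)$.* These clauses are violated, so each uses either that ladder or its default link. Suppose some use the default, and let $c$ be the one with the highest seat on the ladder. All ladder edges above its own are held by other players, and its gate is open. Moving to the ladder lowers its charge from $w(c)+1$ to at most $w(c)$.

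Both wanted ladders are now known to be held entirely by players other than $v$, and nobody holds any edge of the false rail of $v$. Link $\sigma$ therefore has charge $-h-w(A(v,\sigma))$, and link $\sigma^v$ has charge $-w(A(v,\sigma^v))$. By (3), switching to $\sigma^v$ changes the charge of $v$ by

$$h+U\Delta(v,\sigma)\le h-U<0.$$

This contradicts stability. Hence no variable is selected, and $x$ is a flip minimum.

It follows that no ladder is wanted, so no clause sits on one. By Fact 1, violated clauses use their default links. Any other clause $c$ has a rail link of charge $1<w(c)+1$, so it sits on a true rail. □

**3.4 Hardness.** Next we relate $\Psi$ to $\Phi$ for an arbitrary profile $\pi$. Call an edge *prepaid* if it lies on a true rail, or if it is a non-gate edge of a ladder $(v,\sigma)$ such that $v$ uses link $\sigma$. All prepaid edges are held, and their lengths exactly cancel the prices of the variables' links.

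Let $D(\pi)$ be the total weight of the clauses that use default links, plus the total length of the clause edges of rails and ladders that are held but not prepaid. The rest of $\Psi(\pi)$ comes from gates, sensor edges, and at most one unit of price per clause or sensor. So $\Psi(\pi)=D(\pi)+s(\pi)$ with $0\le s(\pi)<U$.

A clause is *exposed* if it uses its default link, or if its own edge on the rail or ladder where it sits is not prepaid. Every violated clause is exposed, since an edge of a clause can be prepaid only if one of its literals is true. Each exposed clause $c$ contributes a separate summand to $D(\pi)$, equal to $2w(c)$ if it sits on a rail and to $w(c)$ otherwise.

Thus $D(\pi)$ is a sum of clause weights, with repetitions, that includes every violated clause. All weights are at least $UK$, so

$$\Psi(\pi)=U\bigl(JK+\Phi(x(\pi))\bigr)+y(\pi)+s(\pi),\qquad\text{where } y(\pi)=0\text{ or }y(\pi)\ge UK. \tag{4}$$

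We call $\pi$ *exact* if $y(\pi)=0$. In an exact profile, the exposed clauses are precisely the violated ones, and none of them sits on a rail.

Stable profiles are exact, by Lemma 3.1. Every assignment $x$ also has an exact profile $\pi_x$: each variable uses its view under $x$, violated clauses use their default links, the other clauses sit on true rails, and all sensors fire.

LEMMA 3.2. *Let $\pi$ be exact and let $\Psi(\pi')\le\Psi(\pi)$. Write $x=x(\pi)$ and $x'=x(\pi')$. Then $\pi'$ is exact and $\Phi(x')\le\Phi(x)$. If the profiles differ in one player and $x'\ne x$, then $x'$ arises from $x$ by a flip that strictly lowers $\Phi$.*

*Proof.* By (4), $U\Phi(x')+y(\pi')<U(\Phi(x)+1)\le UK$. This proves the first claim.

For the second, the player that moves is a variable $v$, and $x'=x^v$. Let $\sigma'$ be its new link. Take any term whose scope contains $v$, and let $c$ be its clause violated by $x$. This clause is exposed in $\pi$ and does not sit on a rail. It is satisfied by $x'$, so it is not exposed in $\pi'$, although its link is unchanged. It must therefore sit on the only ladder that has become prepaid, namely $(v,\sigma')$.

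Hence $c\in A(v,\sigma')$, which means that $\sigma'$ agrees with $x'$ on the scope of $c$. As this holds for every term involving $v$, the view $\sigma'$ agrees with $x'$ on all of $\Gamma(v)$. Since $A(v,\sigma')\ne\emptyset$, we have $\Delta(v,\sigma')\ne0$, and so $\Phi(x')\ne\Phi(x)$. □

THEOREM 3.1. *On graphs of maximum degree three with positive integer costs written in binary, finding a key-path minimum is PLS-complete. Finding a key-path minimum that is reachable from a given solution by improving exchanges is PSPACE-hard.*

*Proof.* The problem is in PLS: pruning a spanning tree gives an initial solution, and one shortest-path computation per key path finds an improving exchange if there is one.

For hardness, map a 5-local function $\Phi$ to $G_\Phi$. Map a solution $S(\pi)$ back to $x(\pi)$, and any other solution to the zero assignment. By Lemmas 2.2 and 3.1, key-path minima are mapped to flip minima. PLS-hardness follows from [3].

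Now consider an improving exchange applied to $S(\pi)$, where $\pi$ is exact. By Lemma 2.1, it produces a solution $S(\pi')$ in which at most one player has changed links. By (1), $\Psi(\pi')\le\Psi(\pi)$. By Lemma 3.2, $\pi'$ is exact, and the assignment either stays the same or undergoes an improving flip. Every key-path minimum reachable from $S(\pi_x)$ thus yields a flip minimum reachable from $x$. PSPACE-hardness follows from [10]. □

The proof also shows that the reduction is *tight* in the sense of Schäffer and Yannakakis [13], with the exact profiles giving the distinguished set of solutions.

## 4 Passes

We now count moves, in a model that is generous to the algorithm. Let $S$ and $S'$ be subtrees of $G$ that contain $T$; they may have nonterminal leaves. Going from $S$ to $S'$ is a *$k$-move* if the edges of $S$ missing from $S'$ lie on at most $k$ strands of $S$. Any number of edges may be added. We do not require a move to be improving, only that no tree costs more than the starting one.

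A function whose improving flip sequences are all long is not enough for this model. We need one in which the entire region below the starting value has no shortcuts.

**4.1 Gears.** Fix $k,r\ge1$. A *gear* is a group of three bits. The words $000,100,110,111,011,001$ represent the *positions* $0,\dots,5$ modulo 6, and the other two words are invalid. Advancing a gear by one position is a single flip.

We use a gear with position $\theta_{i,j}$ for each *row* $0\le i<r$ and *column* $0\le j\le k$, and we define the constants $\theta_{r,j}=0$. Within a column, each gear will turn about twice as fast as the next. Adjacent columns will have to stay close together. Let

$$\delta_{i,j}=(\theta_{i,j}-2\theta_{i+1,j})\bmod 6,\qquad B=(k+1)2^{r+2}.$$

The function $\Phi$ has two kinds of terms.

1. For each $i<r$ and $j\le k$, there is a term equal to $(2^{i+1}-1)(2-\delta_{i,j})$ if the gears involved are valid and $\delta_{i,j}\in\{0,1,2\}$. Otherwise it equals $B$.
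2. For each $i<r$ and $j<k$, there is a term equal to 0 if the gears involved are valid and $\theta_{i,j}-\theta_{i,j+1}$ is congruent to $-1$, $0$ or $1$ modulo 6. Otherwise it equals $B$.

This function is 6-local. Call an assignment *legal* if no term equals $B$. The zero assignment $x_0$ has $\Phi(x_0)<B$, so every $x$ with $\Phi(x)\le\Phi(x_0)$ is legal.

For a legal assignment, define integers

$$\Theta_{r,j}=0,\qquad \Theta_{i,j}=2\Theta_{i+1,j}+\delta_{i,j}.$$

By induction, $\Theta_{i,j}\equiv\theta_{i,j}\pmod 6$. We call $\Theta_{0,0}$ the *progress* of the assignment. The progress of $x_0$ is 0.

LEMMA 4.1. *If two legal assignments differ in at most $k$ bits, their progress differs by at most $2k$. Every legal flip minimum has progress at least $2^{r+1}-2$.*

*Proof.* We first show that every legal assignment satisfies

$$|\Theta_{i,j}-\Theta_{i,j+1}|\le1. \tag{5}$$

This is clear for $i=r$. If it holds in row $i+1$, the difference in row $i$ has absolute value at most 4. It is also congruent to $-1$, $0$ or $1$ modulo 6, so (5) holds in row $i$.

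Two assignments that differ in at most $k$ bits agree on one of the $k+1$ columns, say column $j$. They have the same $\Theta_{0,j}$, and by (5) the progress of each is within $k$ of this value. This proves the first claim.

For the second, take a legal assignment and let $z_{i,j}=2^i(\Theta_{i,j}+2)$ for $0\le i\le r$. Then

$$z_{i+1,j}-z_{i,j}=2^i(2-\delta_{i,j})\ge0.$$

Choose $(i,j)$ to minimize $z_{i,j}$, breaking ties toward larger $i$. If $i=r$, then $z_{0,0}\ge2^{r+1}$, and the progress is at least $2^{r+1}-2$.

Suppose that $i<r$. The tie-breaking rule gives $\delta_{i,j}<2$. Minimality gives $\delta_{i-1,j}=2$ if $i>0$, and $\Theta_{i,j}\le\Theta_{i,j'}$ for all $j'$.

Advance gear $(i,j)$. Then $\delta_{i,j}$ grows by one, and $\delta_{i-1,j}$ drops from 2 to 0 if $i>0$. By (5), the differences with the adjacent columns were $-1$ or $0$, and they become $0$ or $1$. The assignment stays legal, and $\Phi$ changes by

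$$-(2^{i+1}-1)+2(2^i-1)=-1.$$

So the assignment was not a flip minimum. □

**4.2 The Lower Bound.** We now apply the construction of Section 3 to this function.

THEOREM 4.1. *For all $k,r\ge1$ there is an instance with $n=\Theta(kr)$ vertices, maximum degree three, treewidth $O(k)$, and positive integer costs at most $2^rn^{O(1)}$, together with a solution $S_0$, that has the following property. Every sequence of $k$-moves from $S_0$ to a key-path minimum, in which no tree costs more than $S_0$, has at least $(2^r-1)/k$ moves.*

*Proof.* Take $G_\Phi$ and $S_0=S(\pi_{x_0})$. There are $3r(k+1)$ variables, so $n=\Theta(kr)$. We have $U,\mu,N=O(n)$ and $K\le2^rn^{O(1)}$, which gives the bound on the costs.

To bound the treewidth, assign each ladder and variable hub to the row of its variable. Assign each clause hub to the row of a variable in its scope, and each sensor hub to the row of the variable named by its gate. When $t_0$ is expanded into a path, its children are the ladders and the ports of the default links. Give each such port the row of its clause, order the children by row, and give each path vertex the row of its child.

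Each row now has $O(k)$ vertices, and the ends of every edge are $O(1)$ rows apart. Listing the vertices by row shows that the bandwidth, and hence the treewidth, is $O(k)$.

Let $S_0,S_1,\dots,S_L$ be a sequence as in the statement. By Lemma 2.1, the links of $S_t$ form a profile $\pi_t$, and

$$cost(S(\pi_t))\le cost(S_t)\le cost(S_0).$$

By (1) and Lemma 3.2, $\Phi(x(\pi_t))\le\Phi(x_0)$, so $x(\pi_t)$ is legal.

A strand has at most one link, so a $k$-move changes the links of at most $k$ players, and hence at most $k$ bits. By Lemmas 2.2 and 3.1, $x(\pi_L)$ is a flip minimum. Lemma 4.1 now gives $2kL\ge2^{r+1}-2$. □

For $k=\Theta(n^{1-\varepsilon})$ with fixed $0<\varepsilon\le1$, the bound is $2^{\Omega(n^\varepsilon)}$. It is superpolynomial whenever $k=o(n/\log n)$. The four searches of [15] only require $k=3$.

COROLLARY 4.1. *For infinitely many $n$, there is an $n$-vertex instance of maximum degree three and bounded treewidth, with a starting solution, that has the following property. Any combination of the four local searches of [15] that includes key-path exchange needs $2^{\Omega(n)}$ passes to reach a local minimum, however it chooses its improving moves.*

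*Proof.* Apply Theorem 4.1 with $k=3$. A key-path exchange removes one key path. Since degrees are at most three, the implementations in [15] remove at most two tree edges to insert a Steiner vertex, at most three edges to eliminate one, and three key paths to eliminate a key vertex. All of these are 3-moves, and a pass makes $O(n)$ of them.

An implementation may also prune nonterminal leaves, or replace the tree by a minimum spanning tree of the subgraph induced by its vertices. Each such cleanup is a sequence of $O(n)$ single-edge deletions or swaps that never raise the cost. Even with a cleanup after every move, a pass amounts to $O(n^2)$ 3-moves. The search ends at a key-path minimum, so it takes $\Omega(2^r/n^2)=2^{\Omega(n)}$ passes. □

This nearly matches both of the obvious upper bounds. A graph of maximum degree three has at most $2^{3n/2}$ edge subsets, so the worst-case number of passes on such graphs is $2^{\Theta(n)}$. With integer costs, there are also at most $c_0=cost(S_0)$ improving passes. Our instances need $c_0/(\log c_0)^{O(1)}$ of them, because $c_0\le2^rr^{O(1)}$ when $k=3$.

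The second upper bound shows that large costs are essential to all of our results. The constants in our construction are large as well, so the instances say nothing against the behavior observed on benchmarks in [15]. Our construction also does not preserve planarity. We leave open whether key-path minima are hard to find in planar graphs, which include the VLSI instances on which key-path exchange is particularly effective.
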